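# De-anonymizing accounts that share no friends in Chung–Lu scale-free networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Structural de-anonymization links the accounts of a person through the friends they have in common. We ask what remains possible when they have none. The ground truth is a Chung–Lu graph on $n$ users with exponent $2<\beta<3$, bounded average degree and maximum weight of order $\sqrt n$. Each user has a fixed number $k$ of equally active accounts, and each friendship is assigned at random to at most one pair of accounts. For $\beta<(3+\sqrt{65})/4\approx2.766$ we find a sharp threshold on the user's weight, with its leading constant. A seedless polynomial-time algorithm links all accounts of almost every user above the threshold, with high probability without errors. These users number $\Theta(n^{1-(\beta-1)^2/4}(\log n)^{-(\beta-1)/2})$. In expectation, no attack links even two accounts of asymptotically more non-seed users, whatever its running time and whatever seed set, chosen independently of the edges, it receives. For larger $\beta$ the optimum is $n^{1/(2\beta-1)}$ up to logarithmic factors.

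## I. Introduction

People commonly hold several accounts, such as two phone numbers or profiles on different platforms. Linking the accounts of one person from the contact graph alone has been a practical threat since the work of Narayanan and Shmatikov [2]. Such attacks use the fact that a person meets some of the same friends through each account. This suggests a simple defence: reach each friend through one account only. We ask how much this defence achieves in a scale-free network when everybody adopts it.

In the standard model [3], two graphs are obtained by sampling the edges of a ground truth independently. Yartseva and Grossglauser [4] analysed a percolation attack on Erdős–Rényi graphs that starts from a set of known users, the seeds. Chiasserini, Garetto and Leonardi [1] treated Chung–Lu graphs by slicing them according to degree, and matched $\Theta(n)$ users from $n^{\epsilon}$ selected seeds; see also [5]. Yu, Xu and Lin [6] showed that polylogarithmically many random seeds suffice. Information-theoretic guarantees without seeds were given by Rácz and Sridhar [7] and by Vassaux [8], who found the threshold for partial alignment of subsampled Chung–Lu graphs. All these guarantees rest on edges that are present in both graphs.

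When setting up their model, the authors of [1] observe that a user may reserve one identity for a subset of her friends, that correlations may be negative, and that the identities may belong to a single system. They set such models aside as intractable. A related defence, identity separation, was studied by simulation by Gulyás and Imre [9].

The closest rigorous work is on Erdős–Rényi graphs. Cullina and Kiyavash [10, Sec. 7] showed that negatively correlated graphs, even edge-disjoint ones, can be matched. They related exact recovery to the threshold for diameter two, which requires average degrees of order $\sqrt{n\log n}$. Bollobás, Janson and Scott [11] showed that, below this scale, even two independent random graphs can be placed on the same vertices without common edges. We know of no earlier threshold for matching edge-disjoint graphs of bounded average degree.

**Contribution.** We solve the edge-disjoint problem for the Chung–Lu graphs of [1], with maximum weight of order $\sqrt n$ and any fixed number of equally active accounts per user. The accounts may lie in separate systems or in a single one. In the latter case the attacker has no auxiliary network at all.

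The defence leaks because two popular strangers almost surely have a common friend among the hubs, while two accounts of one person never do. Let $\beta_*=(3+\sqrt{65})/4$. For $\beta<\beta_*$ we determine a critical weight $w_*$, of order $n^{(\beta-1)/4}\sqrt{\log n}$, including its constant.

- Above $w_*$, a polynomial-time algorithm without seeds links all $k$ accounts of almost every user.
- Below $w_*$, only a negligible number of users have even two accounts linked, by any attack and from any seed set chosen independently of the edges. Thus, unlike in [1], no number of seeds starts a percolation.

For $\beta\ge\beta_*$, comparing degrees is optimal up to logarithmic factors. We also show that, for $\beta<\beta_*$, edge-disjoint networks expose polynomially more users than *independent* networks with the same marginal laws.

Several ideas are borrowed. Slicing comes from [1], and the obstruction created by a common neighbour appears in [10], [11]. Our first stage is a variant of the degree profiles of Ding, Ma, Wu and Xu [12]. The gain of a factor $k/2$ from aligning $k$ networks jointly has a counterpart for Gaussian matrices, due to Vassaux and Massoulié [13]. All-or-nothing transitions for dense, positively correlated graphs were proved by Wu, Xu and Yu [14].

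## II. Model and matching algorithm

### A. Basic assumptions

Fix constants $\beta\in(2,3)$, $c>0$ and $\theta\in(0,1)$, and put $\bar w=c(\beta-1)/(\beta-2)$. User $i\in\mathcal V=\{1,\dots,n\}$ has weight
$$w_i=c\Big(\frac{n}{i+i_0}\Big)^{1/(\beta-1)},$$
where $i_0=i_0(n)$ is chosen so that the maximum weight $W=w_1$ satisfies $W\sim\sqrt{\theta\bar wn}$. Then $S=\sum_iw_i\sim\bar wn$. Distinct users $i,j$ are friends independently with probability $p_{ij}=w_iw_j/S\le\theta+o(1)$.

Fix an integer $k\ge2$, a number $s\in(0,1/k]$, and a symmetric nonnegative $k\times k$ matrix $\nu$ whose rows sum to $s$. User $i$ owns the accounts $(i,1),\dots,(i,k)$. We call $a$ the *type* of $(i,a)$.

**Definition 1.** The *account graph* $\mathcal G$ has vertex set $\mathcal V\times[k]$. Independently for each pair of users $i<j$, it contains either

- the single edge between $(i,a)$ and $(j,b)$, with probability $\nu_{ab}p_{ij}$ for each $a,b\in[k]$, or
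- no edge between the two users, with probability $1-ksp_{ij}$.

We call this outcome the *cell* $\{i,j\}$. Accounts of the same user are never adjacent.

If $\nu=sI$, then $\mathcal G$ consists of $k$ edge-disjoint subgraphs of the ground truth, one for each system. If $\nu_{ab}=s/k$ for all $a,b$, there is one system, and each end of a friendship chooses an account uniformly. When $s=1/k$, every friendship is observed.

Let $A^a_{il}$ indicate that $(i,a)$ is adjacent to an account of user $l$. For $l\ne i$,
$$\mathbb P(A^a_{il}=1)=sp_{il},\qquad A^a_{il}A^b_{il}=0\quad(a\neq b).\tag{1}$$

### B. Problem definition

The attacker observes $\mathcal G$ after its vertices have been renamed by a uniformly random bijection $\pi$. An *attack* outputs disjoint groups of at most $k$ accounts each.

A user is *matched* if her $k$ accounts form a group. She is *exposed* if at least two of them lie in one group. A group is *wrong* if it contains accounts of different users.

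Our algorithm receives only the renamed graph and $k$. Our impossibility results hold for *informed* attacks. These have unlimited computing power, and know all parameters and the type of every account. They also know the names $\pi(i,a)$ of all users $i$ in a seed set $\mathcal A_0\subseteq\mathcal V$. The seed set may have any size and may depend on the weights, but it is independent of $(\mathcal G,\pi)$. By conditioning, we may assume that the seed set and the attack are deterministic.

### C. Overview of the EDM algorithm

The algorithm, *exclusion-driven matching* (EDM), has two stages. The first links the hubs. By (1), if one account of a hub has unusually many neighbours in a slice of the degree range, its other accounts tend to have unusually few there. The second stage looks for $k$ accounts of similar degree, no two of which reach the same hub.

Write $L=\log n$. Let $d(u)$ be the degree of account $u$, and $d_{\max}$ the maximum degree. For a set $U$ of accounts, let $\operatorname{vol}(U)$ be its total degree and $e(u,U)$ the number of neighbours of $u$ in $U$.

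Divide $[1/4,1/2)$ into $T=\lceil L^6\rceil$ equal intervals $J_1,\dots,J_T$, and set
$$\hat{\mathcal C}_t=\Big\{u:\frac{d(u)}{d_{\max}}\in J_t\Big\},\qquad
y_t(u)=e(u,\hat{\mathcal C}_t)-\frac{d(u)\operatorname{vol}(\hat{\mathcal C}_t)}{\operatorname{vol}(\mathcal G)}.$$
The *score* of two accounts is $\Phi(u,v)=\sum_{t}y_t(u)y_t(v)$.

**Algorithm 1 (EDM).**

1. For each account $u$ with $d(u)\ge d_{\max}/L$, form a *hub group* from $u$ and the $k-1$ accounts $v\neq u$ with the smallest scores $\Phi(u,v)$.
2. Call a set of $k$ accounts *admissible* if $|\sqrt{d(u)}-\sqrt{d(v)}|\le L$ for all its members $u,v$, and no hub group has edges to two of its members. For each account that lies in exactly one admissible set, output that set, unless it meets a set already output.

By enumeration, the running time is $n^{O(k)}$.

## III. Notation and preliminary results

Implicit constants may depend on all fixed parameters, and $n$ is assumed large. "W.h.p." means with probability $1-o(1)$.

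Inverting the formula for the weights gives
$$|\{i:x\le w_i\le x'\}|\le1+O\big(nx^{-\beta}(x'-x)\big).\tag{2}$$
It also gives $|\{i:w_i\ge x\}|\sim n(c/x)^{\beta-1}$ for $1\ll x\ll W$. The number of users with weight in $[W/4,W/2)$ is of order $H=n^{(3-\beta)/2}$. All weights are at least $c/2$.

Comparison with an integral gives
$$Q:=\frac1{S^2}\sum_lw_l^2\sim\frac{(\beta-1)c^{\beta-1}}{(3-\beta)\bar w^2}\,\frac{W^{3-\beta}}n=\Theta\big(n^{-(\beta-1)/2}\big),$$
and, for $x\le W$,
$$\frac1{S^2}\sum_{l:\,w_l\le x}w_l^2=O\big((x/W)^{3-\beta}Q\big).\tag{3}$$

Accounts of two different users of weight $x$ have about $s^2x^2Q$ friends in common on average. Degrees determine a weight near $x$ to within about $\sqrt x$, which leaves on the order of
$$m(x)=nx^{1/2-\beta}$$
candidates. The threshold balances these two quantities. Put
$$\mu=1-\frac{(\beta-1)(2\beta-1)}8,$$
which is positive exactly when $\beta<\beta_*$. In that case define
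$$w_*=\sqrt{\frac{2\mu\log n}{ks^2Q}},\qquad N_*=n\Big(\frac c{w_*}\Big)^{\beta-1}.\tag{4}$$
Then
$$m(w_*)=n^{\mu+o(1)},\qquad N_*=\Theta\big(\sqrt{w_*}\,m(w_*)\big)=\Theta\Big(\frac{n^{1-(\beta-1)^2/4}}{L^{(\beta-1)/2}}\Big).\tag{5}$$

Besides the Chernoff and Hoeffding bounds, we use four standard facts.

**(F1) Bernstein's inequality** [16, Sec. 2.8]. A sum of independent centred variables, bounded in absolute value by $b$ and with total variance $v$, exceeds $y$ in absolute value with probability at most $2\exp(-y^2/(2v+2by/3))$.

**(F2) Products of sub-Gaussian variables** [16, Secs. 2.7–2.8]. Let $(Y_t,Y_t')$, $t\le T$, be independent pairs. Suppose each coordinate is a centred sum of at most $M$ independent indicators. There is an absolute constant $C$ such that, for $1\le y\le T$,
$$\mathbb P\Big(\Big|\sum_t(Y_tY_t'-\mathbb EY_tY_t')\Big|>CM\sqrt{Ty}\Big)\le2e^{-y}.$$

**(F3) The Harris and Janson inequalities** [15, Sec. 2.2]. Take a graph with $f$ edges and maximum degree at most $2k$, and mark its vertices independently with probability $\rho\le1/2$. The probability that no edge has both ends marked lies between $(1-\rho^2)^f$ and $\exp(-f\rho^2+2kf\rho^3)$. It therefore equals $\exp(-f\rho^2+O(f\rho^3))$.

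**(F4) Change of measure.** Relative entropy satisfies $D(\mathbb P\|\mathbb P')\le\chi^2(\mathbb P\|\mathbb P')$. By data processing, every event $F$ satisfies
$$\mathbb P(F)\le\frac{D(\mathbb P\|\mathbb P')+\log2}{\log(1/\mathbb P'(F))}.$$

We have $\mathbb E\,d(i,a)=sw_i+O(1)$ and $\mathbb E\operatorname{vol}(\mathcal G)=ksS+O(W)$. By (F1), the following event $\mathcal E$ holds w.h.p., with suitable constants:
$$d(i,a)=sw_i+O(\sqrt{w_iL}+L)\ \text{ for all }(i,a),\qquad\operatorname{vol}(\mathcal G)=ksS+O(\sqrt{nL}).\tag{6}$$
Considering $w_i\ge L$ and $w_i<L$ separately, we see that on $\mathcal E$
$$\big|\sqrt{d(i,a)}-\sqrt{sw_i}\big|=O(\sqrt L)\le L/2\quad\text{for all }(i,a).\tag{7}$$

Finally, let $\mathcal C_t=\{l:w_l/W\in J_t\}$ be the slices defined by the true weights. By (2), $|\mathcal C_t|\le M$ for some $M=O(H/T)$. The Appendix shows that the observed slices are accurate enough.

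**Lemma 1.** Put $\eta=n^{-1/4}\sqrt L$ and $\Delta=1+\eta H$. On $\mathcal E$, uniformly in $i,a,t$,
$$\frac{d(i,a)}{d_{\max}}=\frac{w_i}W+O(\eta),\qquad y_t(i,a)=\sum_{l\in\mathcal C_t\setminus\{i\}}(A^a_{il}-sp_{il})+O(\Delta).$$

## IV. EDM algorithm and analysis

We prove the following results for the model of Section II.

**Theorem 1.** Let $2<\beta<\beta_*$ and fix $\epsilon\in(0,1)$.

(i) W.h.p. EDM outputs no wrong group. Each user of weight at least $(1+\epsilon)w_*$ is matched with probability $1-o(1)$, uniformly over such users.

(ii) For every informed attack, the expected number of exposed non-seed users of weight at most $(1-\epsilon)w_*$ is $o(N_*)$, uniformly over attacks and seed sets.

**Theorem 2.** Let $\beta_*\le\beta<3$. W.h.p. EDM outputs no wrong group and matches at least $n^{1/(2\beta-1)}/\log n$ users. Every informed attack exposes $O(n^{1/(2\beta-1)}\log n)$ non-seed users in expectation.

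We first analyse the two stages of EDM. We then bound all attacks, treating separately the light users and the users near the threshold.

### A. Matching the hubs

Let $\mathcal H=\{l:w_l\ge2W/L\}$.

**Proposition 1.** W.h.p. every hub group consists of the $k$ accounts of one user, and every user in $\mathcal H$ has a hub group.

*Proof.* Fix distinct accounts $u=(i,a)$ and $v=(j,b)$, where $i=j$ is allowed. Put
$$Y_t=\sum_{l\in\mathcal C_t\setminus\{i,j\}}(A^a_{il}-sp_{il}),\qquad Y'_t=\sum_{l\in\mathcal C_t\setminus\{i,j\}}(A^b_{jl}-sp_{jl}).$$
Different values of $t$ involve different cells, so the pairs $(Y_t,Y'_t)$ are independent. By Hoeffding's bound and (F2), with probability $1-O(n^{-3})$ all these variables are $O(\sqrt{ML})$, and
$$\sum_t(Y_tY_t'-\mathbb EY_tY'_t)=O(M\sqrt{TL})=O(HL^{-5/2}).$$
A union bound makes this hold for all $u,v$ w.h.p.

On this event and $\mathcal E$, Lemma 1 shows that $\Phi(u,v)$ differs from $\sum_tY_tY'_t$ by $O(T\Delta\sqrt{ML}+T\Delta^2)$. This is at most $Hn^{-\Omega(1)}$, because
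$$\Delta/\sqrt H=n^{-(3-\beta)/4}+n^{-(\beta-2)/4}\sqrt L.$$
Hence $\Phi(u,v)=\sum_t\mathbb EY_tY'_t+O(HL^{-5/2})$.

If $i\ne j$, then $Y_t$ and $Y'_t$ are independent and the expectation is zero. If $i=j$ and $w_i\ge W/(2L)$, then (1) gives
$$\sum_t\mathbb EY_tY'_t=-s^2\sum_t\sum_{l\in\mathcal C_t\setminus\{i\}}p_{il}^2\le-\Omega(HL^{-2}).$$
For an account of such a user, the $k-1$ smallest scores are therefore attained at her other accounts.

By Lemma 1, each account selected in Step 1 has an owner of weight at least $W/(2L)$, and each account of a user in $\mathcal H$ is selected. ∎

### B. Matching the other users

Let $\mathcal E'$ be the intersection of $\mathcal E$ with the event of Proposition 1. On $\mathcal E'$, the $k$ accounts of any user form an admissible set, by (1) and (7). If an account lies in only one admissible set, that set must be the true one. So on $\mathcal E'$ there is no wrong group, for any $\beta\in(2,3)$.

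Fix a user $i$ with $w_i\ge L^3$. By (7), on $\mathcal E'$ every admissible set containing $(i,1)$ has all its owners in the deterministic set
$$\mathcal B_i=\{j:|\sqrt{sw_j}-\sqrt{sw_i}|\le2L\}.$$
These users have weights $w_i+O(L\sqrt{w_i})=(1+o(1))w_i$. By (2),
$$|\mathcal B_i\setminus\{i\}|=O(L\,m(w_i)).\tag{8}$$

*Proof of Theorem 1(i).* Let $w_i\ge(1+\epsilon)w_*$. Consider a set $U$ of $k$ accounts that contains $(i,1)$ and has exactly $g\ge2$ owners, all in $\mathcal B_i$. By (5) and (8), there are at most $n^{(\mu+o(1))(g-1)}$ such sets.

Call a pair of members of $U$ *mixed* if their owners differ. Each member lies in at least $g-1$ mixed pairs, so there are at least $(g-1)k/2$ mixed pairs.

For $l\in\mathcal H$ that is not an owner, let $F_l$ be the event that two members of $U$ are adjacent to accounts of $l$. These events are independent. On $\mathcal E'$, the set $U$ is admissible only if none of them occurs. By (3), these users $l$ contribute $(1-o(1))Q$ to the sum defining $Q$, since each excluded owner contributes only $O(Q/H)$.

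Suppose first that $w_i\le Lw_*$. Then $p_{il}=o(1)$ uniformly in $l$. Both members of a mixed pair reach $l$ with probability $(1+o(1))s^2p_{il}^2$. Two distinct pairs both do so with probability $O(p_{il}^3)$, because by (1) this requires at least three different owners. Bonferroni's inequality gives
$$\mathbb P(F_l)\ge(1-o(1))\frac{(g-1)k}2s^2p_{il}^2.$$
The probability that no $F_l$ occurs is therefore at most
$$\exp\Big(-(1-o(1))(g-1)\frac k2s^2w_i^2Q\Big)\le n^{-(1-o(1))(1+\epsilon)^2\mu(g-1)}.$$
If $w_i>Lw_*$, a single mixed pair already gives the bound $\exp(-\Omega(L^3))$.

Summing over $U$ and $g$ gives $o(1)$. So with probability $1-o(1)$, the event $\mathcal E'$ holds and $(i,1)$ lies in exactly one admissible set. ∎

*Proof of the lower bound in Theorem 2.* For a large constant $C$, (8) forces $\mathcal B_i=\{i\}$ whenever $w_i\ge C(nL)^{2/(2\beta-1)}$. All such users are matched on $\mathcal E'$. This weight is $o(W)$ because $\beta>5/2$. Their number is thus of order $n^{1/(2\beta-1)}L^{-(2\beta-2)/(2\beta-1)}$, which exceeds $n^{1/(2\beta-1)}/L$. ∎

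### C. Arbitrarily placed seeds: light users

There are far more light users than $N_*$, so we need a strong bound on the probability that each of them is exposed. We obtain it by exchanging one account between two users of almost equal weight.

**Proposition 2.** For $1\le x\le W/L$, every informed attack exposes in expectation
$$O\big(\sqrt x\,L\,e^{4x^2Q}\big)$$
non-seed users of weight at most $x$.

*Proof.* Divide the users of weight at most $x$ into $O(\sqrt xL)$ slices, on each of which $\sqrt{w_i}$ varies by at most $1/L$. Let $\mathcal B$ be the set of non-seeds in one slice, and put $q=e^{-4x^2Q-2}$.

Fix $i\in\mathcal B$ and types $a\ne b$. For $j\in\mathcal B$, let $F_j$ be the event that $(i,a)$ and $(j,b)$ are placed in the same group. It suffices to prove
$$\mathbb P(F_i)=O\big(1/(q|\mathcal B|)\big),\tag{9}$$
and we may assume $|\mathcal B|\ge4$.

*Exchanging accounts.* Let $\tau_j$ exchange $(i,b)$ and $(j,b)$, with $\tau_i$ the identity. Let $\Lambda_j$ be the probability of the graph $\tau_j\mathcal G$ divided by that of $\mathcal G$, and put $R=\sum_{j\in\mathcal B}\Lambda_j$.

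The map $(\mathcal G,\pi)\mapsto(\tau_j\mathcal G,\pi\circ\tau_j)$ is injective and preserves everything the attacker sees. It sends outcomes in $F_i$ to outcomes in $F_j$. Hence $\mathbb E[\Lambda_j\mathbf 1_{F_i}]\le\mathbb P(F_j)$. At most $k-1$ of the events $F_j$ occur together, so $\mathbb E[R\mathbf 1_{F_i}]\le k-1$. For every $r>0$, it follows that
$$\mathbb P(F_i)\le\frac{k-1}r+\mathbb P(R<r).\tag{10}$$

*The likelihood of an exchange.* Call a graph *legal* if it has no edge within a user and at most one edge between any two users. The probability of a legal graph is proportional to the product, over its edges $(j,a')(l,b')$, of $\nu_{a'b'}\phi_{jl}$, where $\phi_{jl}=p_{jl}/(1-ksp_{jl})$.

Let $\mathcal N$ be the set of users joined by an edge to user $i$. Call $j\in\mathcal B\setminus\{i\}$ *free* if $j\notin\mathcal N$ and user $j$ has no edge to a user in $\mathcal N$. For free $j$, the graph $\tau_j\mathcal G$ is legal, and
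$$\log\Lambda_j=\sum_{l\ne i,j}\kappa_l(A^b_{jl}-A^b_{il}),\qquad\kappa_l=\log\frac{\phi_{il}}{\phi_{jl}}.\tag{11}$$

Within a slice, $|w_i-w_j|=O(\sqrt{w_i}/L)$. Since $1-ksp_{jl}$ is bounded away from zero, $\kappa_l=O(1/(L\sqrt{w_i}))$. Without any conditioning, the sum in (11) has independent terms of size $O(1/L)$, and its mean and variance are $O(L^{-2})$. By (F1), for a suitable constant $C$ it is at least $-C$ with probability at least $1-n^{-2}$. So with probability at least $1-1/n$, every free $j$ has $\Lambda_j\ge e^{-C}$.

*The number of free users.* Let $X=\sum_{l\in\mathcal N}xw_l/S$. This is a sum of independent terms in $[0,1/L]$, with mean at most $x^2Q$. Thus $\mathbb Ee^{LX}\le e^{2Lx^2Q}$, and $X\le2x^2Q+1$ except with probability $1/n$.

Users join $\mathcal N$ independently, each with probability at most $1/L$. So $|\mathcal N\cap\mathcal B|\le|\mathcal B|/2$ except with probability $2^{|\mathcal B|}L^{-|\mathcal B|/2}\le e^{-|\mathcal B|}$.

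Condition on a set $\mathcal N$ with these two properties. At least $|\mathcal B|/4$ users $j$ lie in $\mathcal B\setminus(\mathcal N\cup\{i\})$. Each is free with probability
$$\prod_{l\in\mathcal N}(1-ksp_{jl})\ge e^{-2X}\ge q.$$
These events involve different cells, so they are independent. By Chernoff's bound, at least $q|\mathcal B|/8$ users are free, except with probability $e^{-q|\mathcal B|/32}$.

Taking $r=e^{-C}q|\mathcal B|/8$, we obtain
$$\mathbb P(R<r)\le2/n+e^{-|\mathcal B|}+e^{-q|\mathcal B|/32}.$$
Together with (10), this proves (9). ∎

*Proof of the upper bound in Theorem 2.* Take $x=n^{2/(2\beta-1)}$. Since $\beta\ge\beta_*$, we have $x\le n^{(\beta-1)/4}$. Hence $x\le W/L$ and $x^2Q=O(1)$. Proposition 2 bounds the contribution of weights up to $x$ by $O(n^{1/(2\beta-1)}L)$. There are only $O(nx^{1-\beta})=O(n^{1/(2\beta-1)})$ heavier users. ∎

### D. Arbitrarily placed seeds: users near the threshold

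Single exchanges do not reach the constant in (4). We now rearrange all the accounts of a slice at once.

**Proposition 3.** Let $\beta<\beta_*$ and fix $\delta,\epsilon,\gamma\in(0,1)$. Let $\delta w_*\le w\le(1-\epsilon)w_*$. Let $\mathcal B$ be a set of $K\ge m(w_*)/L$ non-seed users with weights in $[w,w+\sqrt{w_*}]$. Then every informed attack exposes at least $\gamma K$ users of $\mathcal B$ with probability $O(1/L)$, uniformly in $w$ and $\mathcal B$.

*Proof.* Let $F$ be the event in question. We may reveal the names of all accounts of users outside $\mathcal B$.

*Step 1: a homogeneous model.* Put $p_l=ww_l/S$ and $p=w^2/S$. Define a law $\mathbb P'$ by making two changes to $\mathcal G$.

- For $i\in\mathcal B$ and $l\notin\mathcal B$, use $p_l$ in place of $p_{il}$ in the cell $\{i,l\}$.
- Join any two distinct accounts $(i,a),(j,b)$ with $i,j\in\mathcal B$ independently with probability $\nu_{ab}p$, even if $i=j$.

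Both laws are products, so their relative entropy is a sum. Since $w_i/w=1+O(w^{-1/2})$ on $\mathcal B$, a cell of the first kind has $\chi^2$-divergence $O(p_l/w)$. These cells contribute $O(K)$ in total.

Now take two distinct users in $\mathcal B$. The outcome "only the edge of types $a,b$" has probability $\nu_{ab}p(1+O(w^{-1/2}))$ under $\mathbb P$ and $\nu_{ab}p(1+O(p))$ under $\mathbb P'$. Outcomes with several edges have total probability $0$ under $\mathbb P$ and $O(p^2)$ under $\mathbb P'$. The $\chi^2$-divergence is therefore $O(p/w+p^2)$. Finally, the possible edges within one user contribute relative entropy $O(p)$.

We have $Kp/w=Kw/S\le1$. By (3),
$$Kp^2\le\frac{w^2}{S^2}\sum_{l\in\mathcal B}w_l^2=O\big(w^2Q\,(w/W)^{3-\beta}\big)=o(1).$$
Hence $D(\mathbb P\|\mathbb P')=O(K)$. By (F4), it suffices to prove
$$\mathbb P'(F)\le\exp(-\Omega(KL)).\tag{12}$$

*Step 2: the posterior under $\mathbb P'$.* Let $\mathcal U$ be the set of the $kK$ names of accounts of $\mathcal B$. An *alignment* is a partition of $\mathcal U$ into $K$ groups, each with one account of every type. We identify it with the set of its $K\binom k2$ within-group pairs. Let $\Sigma$ be the set of alignments. The true alignment $\sigma^*$ is uniform on $\Sigma$.

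For $u\in\mathcal U$ and $l\notin\mathcal B$, let $\xi_{ul}$ indicate that $u$ is adjacent to an account of $l$. Given $\xi$, the rest of the observation is independent of $\sigma^*$. Indeed, the law of the edges inside $\mathcal U$ depends only on the types, and so does the choice of the account of $l$ that is reached. The cells outside $\mathcal B$ are independent of everything else.

Let $\mathbb P_0$ make all the $\xi_{ul}$ independent, with means
$$\rho_l=\frac{sp_l}{1-(k-1)sp_l}.$$
Call $\sigma$ *compatible* if $\xi_{ul}\xi_{vl}=0$ for all $\{u,v\}\in\sigma$ and all $l$. Denote this event by $\mathcal D_\sigma$. Its probability $z=\mathbb P_0(\mathcal D_\sigma)$ does not depend on $\sigma$.

Since $\rho_l/(1-\rho_l)=sp_l/(1-ksp_l)$, the law of $\xi$ given $\sigma^*=\sigma$ is exactly $\mathbb P_0(\,\cdot\mid\mathcal D_\sigma)$. The posterior is thus uniform on the $Z(\xi)$ compatible alignments, and
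$$\mathbb P'(\xi)=\mathbb P_0(\xi)\frac{Z(\xi)}{|\Sigma|z}.\tag{13}$$

*Step 3: from an attack to pairs of alignments.* Let $Z_2(\xi)$ count the ordered pairs $(\sigma,\sigma')$ of compatible alignments, possibly equal, with $|\sigma\cap\sigma'|\ge\gamma K$.

Fix an observation. The output groups contain a set $\hat\sigma$ of at most $K\binom k2$ pairs from $\mathcal U$. On $F$ we have $|\hat\sigma\cap\sigma^*|\ge\gamma K$. Classify the compatible alignments $\sigma$ with $|\hat\sigma\cap\sigma|\ge\gamma K$ according to the set $\hat\sigma\cap\sigma$. There are at most $2^{K\binom k2}$ classes. Each has at most $\sqrt{Z_2}$ members, since every ordered pair of its members is counted by $Z_2$.

The posterior probability of $F$ is therefore at most $2^{K\binom k2}\sqrt{Z_2}/Z$. By (13) and Jensen's inequality,
$$\mathbb P'(F)\le2^{K\binom k2}\Big(\frac{\mathbb E_0Z_2}{|\Sigma|^2z^2}\Big)^{1/2}.\tag{14}$$

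*Step 4: the second moment.* Put $\lambda=\sum_{l\notin\mathcal B}\rho_l^2$. By (4) and $\log K\ge(\mu-o(1))L$,
$$\lambda\le(1+o(1))s^2w^2Q\le(1-\epsilon)\frac2k\log K.$$
Also $\sum_l\rho_l^3=O(\lambda\,w_*W/S)=o(1)$.

Let $h=|\sigma\cap\sigma'|$. The graph $\sigma\cup\sigma'$ has $2K\binom k2-h$ edges and maximum degree below $2k$. Applying (F3) for each $l$, to this graph and to $\sigma$, gives
$$\frac{\mathbb P_0(\mathcal D_\sigma\cap\mathcal D_{\sigma'})}{z^2}=e^{\lambda h+o(K)}.$$
With $\sigma,\sigma'$ independent and uniform on $\Sigma$, it follows that
$$\frac{\mathbb E_0Z_2}{|\Sigma|^2z^2}=e^{o(K)}\,\mathbb E\big[e^{\lambda h}\mathbf 1_{h\ge\gamma K}\big]\le e^{o(K)}K^{-2\epsilon\gamma K/k}\,\mathbb E\big[K^{2h/k}\big].\tag{15}$$

Number the groups of $\sigma$ from $1$ to $K$, and label each account by its group. The groups of $\sigma'$ are then the tuples $(j,\tau_2(j),\dots,\tau_k(j))$, for independent uniform permutations $\tau_2,\dots,\tau_k$. We have $h=\sum_jh_j$, where $h_j$ counts the pairs of equal entries in the $j$th tuple.

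Replacing the permutations by independent uniform maps $[K]\to[K]$ costs a factor of at most $(K^K/K!)^{k-1}\le e^{(k-1)K}$, and makes the tuples independent. A given pattern of equalities, with blocks of sizes $k_1,\dots,k_g$, then has probability at most $K^{-(k-g)}$. For this pattern,
$$\frac{2h_j}k=\sum_{r=1}^g\frac{k_r(k_r-1)}k\le k-g.$$
Each of the at most $k^k$ patterns thus contributes at most $1$ to $\mathbb E[K^{2h_j/k}]$. Hence $\mathbb E[K^{2h/k}]\le e^{O(K)}$.

Now (14) and (15) give
$$\mathbb P'(F)\le\exp\Big(O(K)-\frac{\epsilon\gamma}kK\log K\Big),$$
which proves (12). ∎

*Proof of Theorem 1(ii).* Take $\delta=s\sqrt k/4$, so that $4(\delta w_*)^2Q=\mu L/2$. By Proposition 2 and (5), users of weight at most $\delta w_*$ contribute
$$O\big(\sqrt{w_*}\,L\,n^{\mu/2}\big)=o(N_*).$$

Divide the remaining weights, up to $(1-\epsilon)w_*$, into $O(\sqrt{w_*})$ slices of width at most $\sqrt{w_*}$. The slices with fewer than $m(w_*)/L$ non-seeds contain $O(N_*/L)$ non-seeds in total.

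The other slices contain $O(N_*)$ users, with an implicit constant that does not depend on $\gamma$. By Proposition 3, an expected fraction at most $\gamma+o(1)$ of their non-seeds is exposed. Since $\gamma$ is arbitrary, the claim follows. ∎

### E. Consequences for the defence

**Corollary 1.** Let $2<\beta<\beta_*$. W.h.p. EDM matches $(1+o(1))N_*$ users. No informed attack exposes more than $(1+o(1))N_*$ non-seed users in expectation.

*Proof.* The number of users of weight at least $(1\pm\epsilon)w_*$ is asymptotic to $(1\pm\epsilon)^{1-\beta}N_*$. Apply Theorem 1 and Markov's inequality, and let $\epsilon\to0$. ∎

The threshold depends on $\nu$ only through $k$ and $s$. To leading order, separate systems therefore protect users no better than a single system.

When every friendship is observed, $s=1/k$, and $w_*$ is proportional to $\sqrt k$. Doubling the critical weight takes four times as many accounts. If the $k$ systems are separate, an attacker who sees only two of them faces a threshold larger by a factor $\sqrt{k/2}$. This follows from Theorem 1 with two accounts and $s=1/k$.

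We finally compare strict separation with independence.

**Theorem 3.** Let $2<\beta<3$. Replace $\mathcal G$ by $k$ independent Chung–Lu graphs with edge probabilities $sp_{ij}$, one on the accounts of each type. Then every informed attack exposes $O(n^{1/(2\beta-1)}\log n)$ non-seed users in expectation.

*Proof.* Use the slices and exchanges from the proof of Proposition 2, with $x=\min\{W,n^{2/(2\beta-1)}\}$. Inequality (10) is unchanged. Every exchange now produces a graph of positive probability, and (11) holds for every $j\in\mathcal B\setminus\{i\}$ with $\phi_{jl}=p_{jl}/(1-sp_{jl})$.

The estimate following (11) is valid for all weights up to $W$. It gives $R\ge e^{-C}|\mathcal B|$ with probability at least $1-1/n$. Each slice therefore contributes $O(1)$ exposed users in expectation, for a total of $O(\sqrt xL)$. There are $O(n^{1/(2\beta-1)})$ users heavier than $x$. ∎

Each network has the same law here as in the edge-disjoint model with $\nu=sI$. Yet $1-(\beta-1)^2/4>1/(2\beta-1)$ for $\beta<\beta_*$, so strict separation exposes polynomially more users. At $\beta=2.23$, the exponent reported for YouTube in [1], the edge-disjoint model exposes about $n^{0.62}$ users and the independent model $O(n^{0.29})$.

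## V. Conclusions

In the Chung–Lu model with maximum weight of order $\sqrt n$, keeping disjoint sets of friends protects all but a vanishing fraction of users, and seeds chosen independently of the edges cannot change this. For $\beta<\beta_*$ it fails for almost all users above the weight $w_*$ in (4), whose accounts are recognized by their lack of common friends. A seedless polynomial-time algorithm attains this threshold. For $\beta\ge\beta_*$, degrees account for the number of exposed users up to logarithmic factors.

These results are asymptotic and have not been tested on data. They assume a fixed number of equally active accounts, and the model has no community or geometric structure. Smaller maximum weights and allocations that differ from user to user remain open.

## Appendix: Slicing by observed degrees

*Proof of Lemma 1.* Since $\sqrt{WL}=O(\eta W)$, (6) gives $d(i,a)=sw_i+O(\eta W)$ for every account. Hence $d_{\max}=sW(1+O(\eta))$, and the first claim follows.

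The sets $\hat{\mathcal C}_t$ and $\mathcal C_t\times[k]$ can then differ only in accounts whose owner has $w_l/W$ within $O(\eta)$ of an endpoint of $J_t$. By (2), there are $O(\Delta)$ such accounts. Each has degree $O(W)$ and at most one edge to $(i,a)$. Using also $\eta M=O(\Delta)$, we get
$$e\big((i,a),\hat{\mathcal C}_t\big)=\sum_{l\in\mathcal C_t\setminus\{i\}}A^a_{il}+O(\Delta),\qquad
\operatorname{vol}(\hat{\mathcal C}_t)=ks\sum_{l\in\mathcal C_t}w_l+O(\Delta W).$$
By (6), $\operatorname{vol}(\mathcal G)=ksS(1+O(\eta))$. Therefore
$$\frac{d(i,a)\operatorname{vol}(\hat{\mathcal C}_t)}{\operatorname{vol}(\mathcal G)}=\frac{sw_i}S\sum_{l\in\mathcal C_t}w_l+O\Big(\frac{W^2}S(\Delta+\eta M)\Big)=\sum_{l\in\mathcal C_t\setminus\{i\}}sp_{il}+O(\Delta).$$
Subtracting gives the second claim. All these bounds are deterministic on $\mathcal E$, so no independence between the slices and the edges is needed. ∎
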